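# The Price of Parameterization in Event-Triggered Control of Discrete-Time Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many real coefficients event-triggered parameterized control needs per packet, in the worst case over discrete-time linear systems of order $n$ with bounded disturbances. The basis may be tailored to the plant, and the inter-event times must be at least $M$. The benchmark is the best ultimate bound attainable by sending an unrestricted input sequence every $M$ steps. For every $M$, we show that $2n$ coefficients lose at most a factor $\sqrt{2n}$, and that $\exp(80n\log C/C^2)$ coefficients lose at most a factor $C\in[2,\sqrt{2n}]$. Our main result is that this exponent is optimal up to a factor of order $\log^4C$, for $C$ up to order $\sqrt n/\log^2 n$. The lower bound uses single-input plants with $M\ge3^n$, and it holds for every basis, coefficient update and triggering rule. In particular, for any fixed loss factor $C>1$, the worst-case number of coefficients is $\exp(\Theta(n))$.

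## I. INTRODUCTION

In event-triggered control (ETC), the actuator has to produce the input on its own between two transmissions. It can hold a constant, run a model of the plant, or replay a transmitted sequence. Event-triggered parameterized control (ETPC) is a further option, in which a packet carries the coefficients of a linear combination of fixed functions. Rajan, Parmeshwar and Tallapragada [1] develop ETPC for discrete-time linear systems with disturbances. They emphasize that it combines a simple actuator with a packet whose size does not grow with the duration of the input. This leaves a basic question open: can a packet of limited size do what the whole input sequence does, and how large must it be? In this paper, we answer this question for the performance measure of [1], the ultimate bound.

### A. Literature Review

ETC with a zero-order hold (ZOH) is studied in [2], model-based ETC in [3], and event-triggered model predictive control (MPC) in [4]. ETPC was introduced by Rajan and Tallapragada [5]. The design in [1] starts from a given basis and guarantees ultimate boundedness with inter-event times at least $M$, provided that a convex program is feasible. Its simulations suggest that larger bases help, but it does not bound the loss caused by the basis. Antunes and Hespanha [6] prove a fundamental limit for ETC, which concerns the transmission times rather than the contents of a packet.

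Restricting the input to a subspace is also common in MPC. Examples are move blocking [7], Laguerre and related bases [8], and subspaces computed from data [9]–[11]. These works construct subspaces and study the resulting controllers. We are not aware of a published result that bounds the loss in ultimate bound of the best subspace, from above or from below, uniformly in the horizon.

Our proofs borrow several ideas. The upper bounds use John's theorem, Barvinok's tensor power argument [12] and the optimal design argument of Kiefer and Wolfowitz [13]. The plant in our lower bound resembles peak reduction by reserved tones in multicarrier communication [14]. We analyze it using a restricted isometry estimate [15], Riesz products, and the Sauer–Shelah lemma [16] with a margin, in the spirit of [17]. Bounding a rank by a dual witness of small spectral norm is familiar from communication complexity [18]. A related growth phenomenon for finite-rank operators on $L_1$ appears in [19].

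### B. Contributions

Throughout, the loss is measured against unrestricted packets sent every $M$ steps.

- For every loss factor $C>1$, we show that the number of coefficients can be bounded in terms of $n$ and $C$ alone, when the basis is tailored to the plant and to $M$. We also give a convex program that yields at most $2n$ basis functions with loss at most $2\sqrt n+1$.
- We show that, in the worst case over plants and $M$, any constant loss requires exponentially many coefficients in $n$. With fewer coefficients, no triggering rule can keep the inter-event times above $3^n$, however large $M$ is.
- We determine the logarithm of the required number of coefficients up to a factor of order $\log^4 C$, over almost the whole range of $C$. As a consequence, every linear parameterization of polynomial size has a worst-case loss of order $\sqrt n$, up to logarithms. This includes model-based ETC with a linear gain.

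### C. Notation

Let $\mathbb N$ and $\mathbb N_0$ denote the positive and the non-negative integers, and let $[a,b)_{\mathbb Z}:=[a,b)\cap\mathbb Z$, with $[a,b]_{\mathbb Z}$ defined similarly. We write $\|\cdot\|$ for the Euclidean norm and its induced norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|x\|_P:=\sqrt{x^\top Px}$. We regard $\mathbb C^L$ as a real space with inner product $\langle a,b\rangle:=\operatorname{Re}(a^*b)$. The distance from $\varphi$ to $2\pi\mathbb Z$ is $|\varphi|_{\mathbb T}$. Logarithms are natural. For an interval $J$ of integers and a real $a\in(0,N]$, we use the standard bounds

$$\Big|\sum_{t\in J}e^{\mathrm i\varphi t}\Big|\le\frac{\pi}{|\varphi|_{\mathbb T}},\qquad \sum_{0\le j\le a}\binom Nj\le\Big(\frac{eN}{a}\Big)^a. \tag{1}$$

## II. PROBLEM SETUP

This section describes the plants, the class of controllers and the quantity that we wish to determine.

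### System Dynamics and Control Law

Consider the system

$$x(t+1)=Ax(t)+Bu(t)+d(t),\quad t\in\mathbb N_0, \tag{2}$$

with $x,d\in\mathbb R^n$ and $u\in\mathbb R^m$.

**(A1)** The disturbance is any sequence with $\|d(t)\|\le D$ for all $t$, where $D>0$.

The state is measured in a norm $\|\cdot\|_P$ with $P\succ0$. We call $(A,B,D,P)$ a *plant of order* $n$.

A *$q$-scheme* consists of a basis $\mathbb P:\mathbb N_0\to\mathbb R^{m\times q}$ and a controller. At each time $t$, the controller decides from $x(0),\dots,x(t)$ whether an event occurs. At the events $0=t_0<t_1<\cdots$, it chooses coefficients $\mathbf a(k)\in\mathbb R^q$ from the same information. The actuator applies

$$u(t_k+\tau)=\mathbb P(\tau)\mathbf a(k),\quad\tau\in[0,t_{k+1}-t_k)_{\mathbb Z}, \tag{3}$$

where $t_{k+1}=\infty$ if $t_k$ is the last event. The basis is arbitrary, and the controller may be nonlinear and have unlimited memory.

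The control law of [1], with $p+1$ scalar functions, is of the form (3) with $q=m(p+1)$. ZOH control, Laguerre parameterizations, and move blocking with a fixed pattern are also of this form.

A scheme *has ultimate bound* $\epsilon$ if, for every $\rho>0$, there is a time $t_*$ such that $\|x(t)\|_P\le\epsilon$ for all $t\ge t_*$, all $\|x(0)\|\le\rho$ and all disturbances satisfying (A1).

### Objective

For a plant and $M\in\mathbb N$, we define two quantities.

- $\gamma_q(M)$ is the infimum of the ultimate bounds of $q$-schemes whose inter-event times are always at least $M$.
- $\gamma_\infty(M)$ is the infimum of the ultimate bounds of controllers that send an arbitrary sequence of $M$ inputs at each time $t_k=kM$.

The second quantity is our benchmark. A design that certifies its inter-event time by an $M$-step invariance estimate, as in [1], keeps its ultimate bound if it is made to transmit every $M$ steps. Hence no such certificate can go below $\gamma_\infty(M)$.

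Our objective is to determine

$$q^*(n,C):=\min\{q:\ \gamma_q(M)\le C\gamma_\infty(M)\text{ for all plants of order }n\text{ and all }M\}.$$

Since $M$ is unrestricted, it is not evident that $q^*(n,C)$ is finite.

## III. DESIGN OF THE PARAMETERIZED CONTROLLER

In this section, we prove the upper bounds. Approximating the benchmark input would produce errors that can accumulate from one event to the next. We therefore reproduce the benchmark state exactly at the events, and allow a loss only in between.

### A. Design of the Basis

Let $\mathcal X$ be the space of nominal trajectories $\chi:[0,M]_{\mathbb Z}\to\mathbb R^n$, that is, those for which every $\chi(\tau+1)-A\chi(\tau)$ lies in the range of $B$. Let $\Gamma\chi:=(\chi(0),\chi(M))$, and let $r\le2n$ be the rank of $\Gamma$. For $j\in\mathbb N$, put $n_j:=\binom{2n+j-1}{j}$.

**Lemma 1.** *Let $\|\cdot\|_{\mathcal X}$ be any norm on $\mathcal X$, and let*

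$$(q,C)=(2n,\sqrt{2n})\quad\text{or}\quad(q,C)=\big(n_j^2,\ n_j^{1/(2j)}\big). \tag{4}$$

*There is a subspace $\mathcal Y\subseteq\mathcal X$ of dimension at most $q$ such that, for every $\chi\in\mathcal X$, some $\tilde\chi\in\mathcal Y$ satisfies $\Gamma\tilde\chi=\Gamma\chi$ and $\|\tilde\chi\|_{\mathcal X}\le C\|\chi\|_{\mathcal X}$.*

*Proof.* We use John's theorem [12, Theorem 2.3.1]. If a compact set spans a real space of dimension $\nu$, then it lies in the unit ball of some inner product, and there are unit vectors $v_i$ in the set and weights $\mu_i>0$ such that $v=\sum_i\mu_i\langle v_i,v\rangle v_i$ for all $v$. By Carathéodory's theorem, $\nu^2$ vectors suffice. Taking the trace gives $\sum_i\mu_i=\nu$. By the Cauchy–Schwarz inequality, every $v$ in the set therefore satisfies

$$\sum_i\mu_i|\langle v_i,v\rangle|\le\sqrt\nu. \tag{5}$$

Let $\mathcal K$ be the image under $\Gamma$ of the unit ball of $\mathcal X$. By homogeneity, it is enough to find for each $v\in\mathcal K$ a preimage in $\mathcal Y$ of norm at most $C$.

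For the first pair in (4), apply John's theorem to $\mathcal K$, and choose $\chi_i$ in the unit ball with $\Gamma\chi_i=v_i$. The linear map $v\mapsto\sum_i\mu_i\langle v_i,v\rangle\chi_i$ is a right inverse of $\Gamma$. By (5), its values on $\mathcal K$ have norm at most $\sqrt r$. Take $\mathcal Y$ to be its range.

For the second pair, we follow [12] and apply John's theorem to $\{v^{\otimes j}:v\in\mathcal K\}$, whose span has dimension at most $n_j$. We obtain at most $n_j^2$ points $v_i\in\mathcal K$. By (5), each $v^{\otimes j}$ with $v\in\mathcal K$ is a combination of the $v_i^{\otimes j}$ whose coefficients have $\ell_1$ norm at most $\sqrt{n_j}$. Thus

$$|f(v)|^j\le\sqrt{n_j}\,\max_i|f(v_i)|^j$$

for every linear functional $f$. By separation, $\mathcal K\subseteq n_j^{1/(2j)}\operatorname{conv}\{\pm v_i\}$. Choose one preimage of each $v_i$ in the unit ball, and let $\mathcal Y$ be their span. ∎

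### B. Design of the Coefficient Update

**Proposition 2** *(Upper bounds independent of the horizon).* *For every plant of order $n$, every $M$ and every pair in (4), we have $\gamma_q(M)\le C\gamma_\infty(M)$.*

*Proof.* Take a benchmark controller with ultimate bound $\epsilon$, and let $\epsilon'>\epsilon$. Define the compact, convex and symmetric sets

$$\mathcal W_\tau:=\Big\{\sum_{i=0}^{\tau-1}A^id_i:\ \|d_i\|\le D\Big\}.$$

Let $\chi_k\in\mathcal X$ be the nominal trajectory generated by the benchmark's state and packet at $t_k=kM$. The packet is fixed before the next $M$ disturbances occur. Hence, for $t_k\ge t_*$,

$$\|\chi_k(\tau)+w\|_P\le\epsilon\quad\text{for all }w\in\mathcal W_\tau,\ \tau\in[0,M]_{\mathbb Z}. \tag{6}$$

By symmetry, (6) gives $\|\chi_k(\tau)\|_P\le\epsilon$ and $\|w\|_P\le\epsilon$. It follows that

$$\mathcal B:=\{\chi\in\mathcal X:\ \|\chi(\tau)+w\|_P\le\epsilon'\text{ for all }w\in\mathcal W_\tau,\ \tau\in[0,M]_{\mathbb Z}\}$$

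is a compact, convex and symmetric neighborhood of zero. Apply Lemma 1 to the norm with unit ball $\mathcal B$.

A trajectory $\chi\in\mathcal Y$ is generated by the input $u(\tau)=B^\dagger(\chi(\tau+1)-A\chi(\tau))$, where $B^\dagger$ is the pseudoinverse. These inputs form a space of dimension at most $q$. Choose the columns of $\mathbb P$ to span it.

The new controller recovers past disturbances from (2) and simulates the benchmark loop with them. At $t_k=kM$, it sends the coefficients of the input that generates $\tilde\chi_k$. Since $\Gamma\tilde\chi_k=\Gamma\chi_k$, induction shows that the true and the simulated states agree at every event.

For $t_k\ge t_*$, we have $\chi_k\in\mathcal B$, and hence $\tilde\chi_k/C\in\mathcal B$. Moreover,

$$x(t_k+\tau)=C\big(\tilde\chi_k(\tau)/C+w/C\big)$$

for some $w\in\mathcal W_\tau$, and $w/C\in\mathcal W_\tau$. So the new scheme has ultimate bound $C\epsilon'$. Taking infima completes the proof. ∎

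A basis of size $2n$ can also be computed, by reweighting a quadratic cost of the kind used in [1]. Identify the range of $\Gamma$ with $\mathbb R^r$. For positive weights $\mu_0,\dots,\mu_M$, let $\chi_{\mu,v}$ minimize $\sum_\tau\mu_\tau\|\chi(\tau)\|_P^2$ over $\chi\in\mathcal X$ with $\Gamma\chi=v$. The minimizer is linear in $v$, and the minimum equals $v^\top\Pi(\mu)v$ for some $\Pi(\mu)\succ0$.

**Proposition 3** *(Basis design by convex optimization).* *Let $\mu$ maximize the concave function $\log\det\Pi(\mu)$ subject to $\mu_\tau\ge1/(M+1)$ and $\sum_\tau\mu_\tau=2$. Then the update $\tilde\chi_k:=\chi_{\mu,\Gamma\chi_k}$ turns any benchmark controller with ultimate bound $\epsilon$ into a $2n$-scheme with period $M$ and ultimate bound $(2\sqrt n+1)\epsilon$.*

*Proof.* Each $v^\top\Pi(\mu)v$ is a minimum of linear functions of $\mu$. Since $\log\det$ is increasing and concave, the objective is concave.

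Let $\Pi_\tau\succeq0$ be the matrix of the form $v\mapsto\|\chi_{\mu,v}(\tau)\|_P^2$. Then $\Pi=\sum_\tau\mu_\tau\Pi_\tau$, and the envelope theorem gives $\partial\Pi/\partial\mu_\tau=\Pi_\tau$. The vector with entries $\mu'_\tau:=\mu_\tau-1/(M+1)$ ranges over the probability simplex. Optimality therefore gives, for each $\tau$,

$$\operatorname{tr}(\Pi^{-1}\Pi_\tau)\le\sum_i\mu'_i\operatorname{tr}(\Pi^{-1}\Pi_i)\le r.$$

Thus $\Pi_\tau\preceq r\Pi$. For $t_k\ge t_*$, (6) now yields

$$\|\tilde\chi_k(\tau)\|_P^2\le r\sum_i\mu_i\|\chi_k(i)\|_P^2\le4n\epsilon^2.$$

The states agree at the events as in Proposition 2, and the disturbance adds at most $\epsilon$ in between. ∎

**Remark 4.** For $m=1$, these bases have exactly the form used in [1]. For $m>1$, that form shares the scalar functions among the inputs. Choosing these functions to span the $mq$ entries of $\mathbb P$ realizes our schemes with at most $m^2q$ coefficients. •

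## IV. ANALYSIS OF ARBITRARY EVENT-TRIGGERED SCHEMES

In this section, we prove the lower bound and then the main theorem. The plant consists of two banks of oscillators. The disturbance excites the first bank, whose output has rare peaks. The input slowly adjusts the second bank, which has different frequencies, so as to cancel these peaks. We show that unrestricted packets can do so, and that inputs from a small linear space cannot.

### A. Construction of the Plant

Fix a real $s\ge3$. With an absolute constant $c_1\ge100$ to be chosen in Lemma 5, put

$$L:=\Big\lfloor\frac{n-2}4\Big\rfloor,\qquad \ell:=\Big\lfloor\frac{L}{c_1s\log^3s}\Big\rfloor.$$

Until Theorem 11, we make the following assumption.

**(A2)** $\ell\ge1$ and $M\ge3^n$.

In particular, $L\ge100s$. Define

$$Q:=L\Big(\frac{2eL}{\ell}\Big)^{\ell},\quad H:=\lceil10Q\,2^{\ell/2}\rceil,\quad N:=80L^4H,\quad T:=20^L,\quad\kappa:=\frac{4L}N.$$

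For frequencies $\omega,\theta\in[0,2\pi)^L$, let $\Omega:=\operatorname{diag}(e^{\mathrm i\omega_j})$ and $\Theta:=\operatorname{diag}(e^{\mathrm i\theta_j})$. Define unit vectors in $\mathbb C^L$ by

$$g_0:=L^{-1/2}(1,\dots,1)^\top,\qquad g_t:=\Omega^{-t}g_0,\qquad h_t:=\Theta^{-t}g_0.$$

**Lemma 5.** *If $c_1$ is large enough, then $N\le e^L$, and there are frequencies with the following properties.*

- **(F1)** *For every real sequence $\lambda$ supported on at most $4N$ consecutive integers,*
$$\Big|\,\big\|\textstyle\sum_t\lambda_tg_t\big\|^2-\|\lambda\|^2\Big|\le\tfrac12\max\{\|\lambda\|^2,\ \|\lambda\|_1^2/s\}.$$
*The same holds with $h_t$ in place of $g_t$.*
- **(F2)** *$|\theta_i-\theta_j|_{\mathbb T}\ge1/(3L^2)$ for $i<j$, and $|\theta_i+\theta_j|_{\mathbb T}\ge1/(3L^2)$ for $i\le j$.*
- **(F3)** *$|\alpha\cdot\omega-\theta_j|_{\mathbb T}\ge1/(3Q)$ for all $j$ and all $\alpha\in\{-1,0,1\}^L$ with at most $\ell$ nonzero entries.*
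- **(F4)** *$|\alpha\cdot\omega|_{\mathbb T}\ge5^{-L}/3$ for all nonzero $\alpha\in\{-2,\dots,2\}^L$.*

*Proof.* Choose all frequencies independently and uniformly. We use the following case of [15, Theorem 1.1], obtained by taking the random vector $(e^{\mathrm i\omega_1t})_{t=1}^{4N}$ and fixing the accuracy parameter. There is an absolute constant $c_0\ge1$ such that, if

$$L\ge c_0\,s\log^2s\,\log(4N), \tag{7}$$

then, with probability at least $19/20$,

$$\Big|\frac1L\sum_{j=1}^L\Big|\sum_{t=1}^{4N}\lambda_te^{\mathrm i\omega_jt}\Big|^2-\|\lambda\|^2\Big|\le\frac12\quad\text{whenever }\|\lambda\|\le1,\ \|\lambda\|_1\le\sqrt s.$$

By scaling and shifting in time, this gives (F1) for $g_t$. The same result applies to $h_t$.

The function $a\mapsto a\log(2eL/a)$ is increasing on $[1,L]$, where it is at least $\max\{a,\log(2eL)\}$. Since $4N\le3520L^5\,2^{\ell/2}(2eL/\ell)^\ell$, we get

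$$\log(4N)\le7\ell\log\frac{2eL}\ell\le\frac{7L\log(2ec_1s\log^3s)}{c_1s\log^3s}.$$

Thus (7) holds for all $s\ge3$ once $c_1$ is large enough. It implies $N\le e^L$.

Properties (F2), (F3) and (F4) involve at most $L^2$, $Q$ and $5^L$ angles, respectively. Each angle is uniformly distributed modulo $2\pi$. By a union bound, each of these properties fails with probability at most $1/(3\pi)$. The total failure probability is at most $1/10+1/\pi<1$. ∎

Fix such frequencies. The plant has state $x=(z,y,v)\in\mathbb C^L\times\mathbb C^L\times\mathbb R^{n-4L}\cong\mathbb R^n$, one real input, and dynamics

$$\begin{aligned}
z(t+1)&=(1-D)\,\Omega z(t)+d_z(t),\\
y(t+1)&=\Theta\big(y(t)+\kappa g_0u(t)\big)+d_y(t),\\
v(t+1)&=\big(u(t),\ \sqrt s\,\langle g_0,z(t)-y(t)\rangle,\ 0,\dots,0\big)^\top+d_v(t),
\end{aligned} \tag{8}$$

with $P:=I$ and $D:=1/(M\sqrt s)$. In the rotating coordinates $\xi(t):=\Omega^{-t}z(t)$ and $\eta(t):=\Theta^{-t}y(t)$, we have

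$$\begin{aligned}
\xi(t+1)&=(1-D)\xi(t)+\Omega^{-t-1}d_z(t),\\
\eta(t+1)&=\eta(t)+\kappa h_tu(t)+\Theta^{-t-1}d_y(t),\\
\langle g_0,z(t)-y(t)\rangle&=\langle g_t,\xi(t)\rangle-\langle h_t,\eta(t)\rangle.
\end{aligned} \tag{9}$$

### B. Performance of Unrestricted Packets

We first show that a constant $\eta$ can cancel all peaks within a window.

**Lemma 6.** *For every $\xi\in\mathbb C^L$ and every interval $J$ of at most $4N$ integers, there is $\eta\in\mathbb C^L$ with*

$$\|\eta\|\le2\|\xi\|,\qquad|\langle g_t,\xi\rangle-\langle h_t,\eta\rangle|\le2\|\xi\|/\sqrt s\quad\text{for all }t\in J.$$

*Proof.* Let $\lambda\in\mathbb R^J$. If $\|\lambda\|^2\ge\|\lambda\|_1^2/s$, then (F1) gives

$$\Big\|\sum_t\lambda_tg_t\Big\|^2\le\tfrac32\|\lambda\|^2\le3\Big\|\sum_t\lambda_th_t\Big\|^2.$$

Otherwise, it gives $\|\sum_t\lambda_tg_t\|^2\le\frac32\|\lambda\|_1^2/s$. In both cases,

$$\sum_t\lambda_t\langle g_t,\xi\rangle\le2\|\xi\|\Big(\Big\|\sum_t\lambda_th_t\Big\|+\frac{\|\lambda\|_1}{\sqrt s}\Big).$$

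The right-hand side is the support function of the compact convex set

$$\big\{(\langle h_t,\eta\rangle+e_t)_{t\in J}:\ \|\eta\|\le2\|\xi\|,\ |e_t|\le2\|\xi\|/\sqrt s\big\}.$$

Hence $(\langle g_t,\xi\rangle)_{t\in J}$ belongs to this set. ∎

**Proposition 7** *(Benchmark performance).* *The plant (8) satisfies $\gamma_\infty(M)\le29$.*

*Proof.* We begin by steering $\eta$ almost along a straight line. For an interval $J$ of integers, define the symmetric operator

$$W(J)\eta:=\sum_{t\in J}\langle h_t,\eta\rangle h_t=\frac12\Big(\sum_{t\in J}h_th_t^*\Big)\eta+\frac12\Big(\sum_{t\in J}h_th_t^\top\Big)\bar\eta.$$

The first matrix has diagonal entries $|J|/L$. By (1) and (F2), its other entries and all entries of the second matrix have modulus at most $3\pi L$. Therefore

$$\Big\|W(J)-\frac{|J|}{2L}I\Big\|\le10L^2. \tag{10}$$

If $|J|\ge N$, it follows that $\|W(J)^{-1}\|\le4L/N=\kappa$.

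On such an interval, the input $u(t)=\kappa^{-1}\langle h_t,W(J)^{-1}\Delta\rangle$ satisfies $|u(t)|\le\|\Delta\|$ and moves the nominal $\eta$ by exactly $\Delta$. After an initial part $J'$ of $J$, the displacement is $W(J')W(J)^{-1}\Delta$. By (10),

$$\Big\|W(J')W(J)^{-1}\Delta-\frac{|J'|}{|J|}\Delta\Big\|\le20L^2\kappa\|\Delta\|\le\frac{\|\Delta\|}{\sqrt s}. \tag{11}$$

Now we define the controller. Since $M\ge N$, each period can be cut into blocks of $N$ to $2N-1$ steps. At $t_k=kM$, assign a target to each block boundary in $(t_k,t_{k+1}]$, by applying Lemma 6 to $\xi(t_k)$ and the union of the two adjacent blocks. Send the input that steers the nominal $\eta$ from the measured $\eta(t_k)$ through these targets, one block at a time.

By (9), $\|\xi(t)\|\le1+(1-D)^t\|z(0)\|$. Take $k$ so large that this bound is at most $2$ for all $t\ge t_{k-1}$, and let $t\in[t_k,t_{k+1})_{\mathbb Z}$. The two targets of the block containing $t$ were computed at $t_{k-1}$ or $t_k$, and they have norm at most $4$. Since their computation, $\xi$ has moved by at most $3D\cdot2M=6/\sqrt s$. Hence every $\eta'$ on the segment between the two targets satisfies

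$$\|\eta'\|\le4,\qquad|\langle g_t,\xi(t)\rangle-\langle h_t,\eta'\rangle|\le10/\sqrt s.$$

The vector $\eta(t_k)$ is within $MD=1/\sqrt s$ of its target, so every increment used in this period has $\|\Delta\|\le9$. The initial error, the deviation (11) and the disturbances since $t_k$ together place $\eta(t)$ within $(1+9+1)/\sqrt s$ of the segment. Thus

$$\|y(t)\|\le15,\qquad|u(t)|\le9,\qquad\sqrt s\,|\langle g_0,z(t)-y(t)\rangle|\le21,$$

and so $\|v(t+1)\|\le24$. Ultimately, $\|x\|^2\le2^2+15^2+24^2<29^2$. ∎

### C. Performance of Parameterized Packets

An event-triggered controller can wait until the phases of the first bank suit its basis. However, it cannot choose which oscillators are excited. The next lemma shows that this is enough to produce many independent signs, whatever the phases are.

**Lemma 8.** *For each $S\subseteq[1,L]_{\mathbb Z}$, let $\xi^S\in\mathbb C^L$ satisfy $|\xi_j^S|=L^{-1/2}$ for $j\in S$ and $\xi_j^S=0$ otherwise. Then there are $\zeta\in\{\pm1,\pm\mathrm i\}$, a set $\mathcal I\subseteq[1,L]_{\mathbb Z}$ with $|\mathcal I|\ge L/64$, and sets $S(\sigma)$ for $\sigma\in\{\pm1\}^{\mathcal I}$, such that*

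$$\mathbb E\big[\sigma_j\sqrt L\operatorname{Re}(\bar\zeta\,\xi_j^{S(\sigma)})\big]\ge\frac1{100}\quad\text{for all }j\in\mathcal I,$$

*where $\mathbb E$ is the uniform average over $\sigma$.*

*Proof.* Divide $(0,0.7]$ into $32$ half-open intervals of equal length $\delta>1/50$. For each $S$, one of them contains at most $L/16$ of the $2L$ numbers $\sqrt L|\operatorname{Re}\xi_j^S|$ and $\sqrt L|\operatorname{Im}\xi_j^S|$. Record this interval and the positions of the numbers that it contains.

By (1) and $L\ge100$, there are at most $32(32e)^{L/16}\le2^{L/2}$ possible records. So a family $\mathcal F$ of at least $2^{L/2}$ sets shares one record. Let its interval be $(a,a+\delta]$.

For $\zeta\in\{\pm1,\pm\mathrm i\}$, define

$$X^S_{j,\zeta}:=\sqrt L\operatorname{Re}(\bar\zeta\xi_j^S),\qquad S_\zeta:=\{j:\ X_{j,\zeta}^S>a+\delta\}.$$

Since $0<a+\delta<1/\sqrt2$, the four sets $S_\zeta$ have union $S$. Hence, for some $\zeta$, the set $S_\zeta$ takes at least $2^{L/8}$ values as $S$ ranges over $\mathcal F$.

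The Sauer–Shelah lemma [16] states that a family of subsets of an $L$-element set that shatters no set of more than $\nu$ elements has at most $\sum_{j\le\nu}\binom Lj$ members. Since $(64e)^{L/64}<2^{L/8}$, the sets $S_\zeta$ shatter some $\mathcal I$ with $|\mathcal I|\ge L/64$. That is, for each $\sigma$ there is $S(\sigma)\in\mathcal F$ with $S(\sigma)_\zeta\cap\mathcal I=\{j:\sigma_j=1\}$.

Let $j\in\mathcal I$. The number $|X_{j,\zeta}^S|$ exceeds $a+\delta$ for some member of $\mathcal F$, so its position is not in the common record. It therefore avoids $(a,a+\delta]$ for every member of $\mathcal F$. Thus $X^{S(\sigma)}_{j,\zeta}>a+\delta$ if $\sigma_j=1$, and $X^{S(\sigma)}_{j,\zeta}\le a$ if $\sigma_j=-1$. The average in the statement is then at least $\delta/2$. ∎

The following lemma is the central step. Let $b:=10^{-5}$.

**Lemma 9.** *Let the vectors $\xi^S$ be as in Lemma 8, and let $\mathcal Z$ be a real linear space of sequences $[0,T+H)_{\mathbb Z}\to\mathbb C^L$. Suppose that for every $S$ there is $\eta^S\in\mathcal Z$ with*

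$$\|\eta^S(t)\|\le b\sqrt s,\qquad|\langle g_t,\xi^S\rangle-\langle h_t,\eta^S(t)\rangle|\le b,\qquad\|\eta^S(t)-\eta^S(t')\|\le b \tag{12}$$

*for all $t,t'\in[0,T+H)_{\mathbb Z}$ with $|t-t'|\le H$. Then $\dim\mathcal Z\ge12\cdot2^\ell/s$.*

*Proof.* Apply Lemma 8, and write $\xi^\sigma$ and $\eta^\sigma$ for $\xi^{S(\sigma)}$ and $\eta^{S(\sigma)}$. By (1) and (F4), every interval $J$ of $T$ integers satisfies

$$\Big|\frac1T\sum_{t\in J}e^{\mathrm i(\alpha\cdot\omega)t}\Big|\le10\cdot4^{-L}\quad\text{for all nonzero }\alpha\in\{-2,\dots,2\}^L. \tag{13}$$

*Step 1: weights that favor the peaks.* Define

$$p_\sigma(t):=\prod_{j\in\mathcal I}\big(1+\sigma_j\operatorname{Re}(\zeta e^{\mathrm i\omega_jt})\big),\qquad f_\sigma(t):=\langle g_t,\xi^\sigma\rangle=\frac1{\sqrt L}\sum_{j=1}^L\operatorname{Re}(\xi_j^\sigma e^{\mathrm i\omega_jt}).$$

Then $p_\sigma(t)\ge0$ and $\mathbb E\,p_\sigma(t)=1$ for every $t$.

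Expand $p_\sigma f_\sigma$ in the exponentials $e^{\mathrm i(\alpha\cdot\omega)t}$ with $\alpha\in\{-2,\dots,2\}^L$. The moduli of the coefficients sum to at most $2^L$, and the coefficient for $\alpha=0$ is

$$\frac1{2\sqrt L}\sum_{j\in\mathcal I}\sigma_j\operatorname{Re}(\bar\zeta\xi_j^\sigma).$$

By Lemma 8, its average over $\sigma$ is at least $1/12800$. So (13) gives, for every integer $\tau$,

$$\mathbb E\,\frac1T\sum_{t=0}^{T-1}p_\sigma(t+\tau)f_\sigma(t+\tau)\ge\frac1{12800}-10\cdot2^{-L}\ge7b. \tag{14}$$

*Step 2: test sequences that correlate with the responses.* On sequences $[0,T)_{\mathbb Z}\to\mathbb C^L$, use the inner product $(\phi,\psi):=\frac1T\sum_{t=0}^{T-1}\langle\phi(t),\psi(t)\rangle$, with norm $\|\cdot\|_T$. Define

$$\Psi_\sigma(t):=\frac1H\sum_{\tau=0}^{H-1}p_\sigma(t+\tau)\,h_{t+\tau}.$$

For $0\le t<T$ and $0\le\tau<H$, (12) gives $f_\sigma(t+\tau)\le\langle h_{t+\tau},\eta^\sigma(t)\rangle+2b$. Insert this in (14) and average over $\tau$. Since $p_\sigma\ge0$ and $\mathbb E\,p_\sigma=1$, we obtain

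$$\mathbb E\,(\Psi_\sigma,\eta^\sigma)\ge5b. \tag{15}$$

*Step 3: the test sequences are small in every fixed direction.* Expanding the product $p_\sigma$ gives

$$\Psi_\sigma=\sum_{U\subseteq\mathcal I}\Big(\prod_{i\in U}\sigma_i\Big)\Phi_U.$$

With $K(\varphi):=\frac1H\sum_{\tau=0}^{H-1}e^{\mathrm i\varphi\tau}$, the $j$th coordinate of $\Phi_U(t)$ is

$$\frac{e^{-\mathrm i\theta_jt}}{\sqrt L}\sum_{\substack{\alpha\in\{-1,0,1\}^L\\ \operatorname{supp}\alpha=U}}2^{-|U|}\,\zeta^{\alpha_1+\dots+\alpha_L}\,K(\alpha\cdot\omega-\theta_j)\,e^{\mathrm i(\alpha\cdot\omega)t}.$$

This sum has $2^{|U|}$ terms. We claim that the squared moduli of its coefficients add up to at most $2^{-\ell}$. If $|U|>\ell$, this follows from $|K|\le1$. If $|U|\le\ell$, it follows from (1) and (F3), which give $|K(\alpha\cdot\omega-\theta_j)|\le3\pi Q/H\le2^{-\ell/2}$.

By (13), the normalized Gram matrix of the $3^L$ exponentials with $\alpha\in\{-1,0,1\}^L$ has norm at most $1+10(3/4)^L\le2$. Different sets $U$ involve different exponentials. Summing over the coordinates, we get for all real $\beta_U$

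$$\Big\|\sum_U\beta_U\Phi_U\Big\|_T^2\le2^{1-\ell}\sum_U\beta_U^2.$$

The adjoint map has the same norm, and the products $\prod_{i\in U}\sigma_i$ are orthonormal. Hence every $\phi$ with $\|\phi\|_T=1$ satisfies

$$\mathbb E\,(\phi,\Psi_\sigma)^2=\sum_U(\phi,\Phi_U)^2\le2^{1-\ell}. \tag{16}$$

*Step 4: the dimension bound.* Let $\operatorname{proj}$ be the orthogonal projection onto the restriction of $\mathcal Z$ to $[0,T)_{\mathbb Z}$. Summing (16) over an orthonormal basis of that space gives $\mathbb E\|\operatorname{proj}\Psi_\sigma\|_T^2\le2^{1-\ell}\dim\mathcal Z$. By (12), (15) and the Cauchy–Schwarz inequality,

$$5b\le\mathbb E\,(\operatorname{proj}\Psi_\sigma,\eta^\sigma)\le b\sqrt s\,\big(2^{1-\ell}\dim\mathcal Z\big)^{1/2}.$$

This proves the lemma. ∎

**Proposition 10** *(Small bases force frequent events).* *Suppose that a $q$-scheme for the plant (8) has ultimate bound $b\sqrt s$, and that $q<6\cdot2^\ell/s-L$. Then there are an initial state and a disturbance for which infinitely many events occur, and all but finitely many inter-event times are less than $3^n$.*

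*Proof.* For $S\subseteq[1,L]_{\mathbb Z}$, let $z(0)$ be $L^{-1/2}$ times the indicator vector of $S$, and let $y(0)=0$ and $v(0)=0$. Take the sinusoidal disturbance

$$d_z(t)=D\,\Omega^{t+1}z(0),\qquad d_y=0,\qquad d_v=0.$$

It satisfies (A1) and gives $z(t)=\Omega^tz(0)$. There is a time $t_*$, common to all $S$, from which $\|x(t)\|\le b\sqrt s$.

Suppose that the conclusion fails for every $S$. Note that $3^n\ge81^L\ge T+H$. If the run for $S$ has infinitely many events, let $t^S\ge t_*$ be an event followed by an inter-event time of at least $3^n$. Otherwise, let $t^S$ be the time of the last event plus $t_*$.

On $[0,T+H)_{\mathbb Z}$, the sequence $\tau\mapsto u(t^S+\tau)$ then has the form $\mathbb P(\tau)\mathbf a$ or $\mathbb P(t_*+\tau)\mathbf a$. So all these sequences lie in one space of dimension at most $2q$. Put $\xi^S:=z(t^S)$ and

$$\eta^S(\tau):=\Theta^{-\tau}y(t^S+\tau)=y(t^S)+\kappa\sum_{i=0}^{\tau-1}h_i\,u(t^S+i).$$

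The vectors $\xi^S$ have the moduli required in Lemma 8. All $\eta^S$ lie in one real space of dimension at most $2L+2q$.

We now check (12). The bound on $y$ gives its first inequality, and the bound on the second coordinate of $v$ gives its second. The first coordinate of $v$ gives $|u(t)|\le b\sqrt s$ for $t\ge t_*$. Since $\kappa H\sqrt s\le1$, the third inequality follows.

Lemma 9 now gives $2L+2q\ge12\cdot2^\ell/s$, which contradicts the assumption on $q$. ∎

### D. Main Result

We can now combine the design of Section III with the lower bound.

**Theorem 11** *(The price of parameterization).* *There is an absolute constant $c$ such that the following statements hold for all $n\ge2$.*

- *We have $q^*(n,\sqrt{2n})\le2n$, and*
$$\log q^*(n,C)\le\frac{80\,n\log C}{C^2}\quad\text{for }2\le C\le\sqrt{2n}.$$
- *We have*
$$\log q^*(n,C)\ge\frac{n}{c\,C^2\log^3C}\quad\text{for }2\le C\le\frac{\sqrt n}{c\log^2n}.$$
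*More precisely, for each such $C$ and each $M\ge3^n$, there is a single-input plant of order $n$ with $P=I$ and $\gamma_\infty(M)\le29$ that has the following property. For every $q$-scheme with $\log q\le n/(cC^2\log^3C)$ and ultimate bound $30C$, some run has infinitely many events, with all but finitely many inter-event times less than $3^n$.*
- *For every fixed $C>1$, the number $q^*(n,C)$ is finite, and $q^*(n,C)=\exp(\Theta(n))$ as $n\to\infty$.*

*Proof.* Proposition 2 gives $q^*(n,\sqrt{2n})\le2n$. For $2\le C\le\sqrt{2n}$, take $j:=\lceil18n/C^2\rceil\le20n/C^2$. Then

$$n_j^{1/j}\le e(1+2n/j)\le e(1+C^2/9)\le C^2.$$

So Proposition 2 gives $q^*(n,C)\le n_j^2\le C^{4j}$, which proves the first statement.

For the second statement, take $s:=(30C/b)^2$, so that $b\sqrt s=30C$. Put $\Lambda:=n/(C^2\log^3C)$. The restriction on $C$ gives $\Lambda\ge c^2\log n$, and it forces $n$ to be large when $c$ is large. By the definition of $\ell$, there is an absolute constant $c_2$, independent of $c$, such that $\ell\ge\Lambda/c_2\ge1$ for all sufficiently large $c$. In particular, (A2) holds. Increasing $c$ further, we have

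$$2^{\ell/2}\ge\max\{n,\ e^{\Lambda/c}\}.$$

Since $s\le L\le n$, it follows that

$$6\cdot2^\ell/s-L\ge5\cdot2^{\ell/2}>e^{\Lambda/c}.$$

Propositions 7 and 10 now give the stated property of the plant (8). As $M\ge3^n$, this property implies $\gamma_q(M)\ge30C>C\gamma_\infty(M)$ for all $q\le e^{\Lambda/c}$. This proves the second statement.

For the third statement, choose $\nu\in\mathbb N$, depending only on $C$, such that $(e(1+\nu/2))^{1/\nu}\le C$. With $j=\nu n$, we have $n_j\le(e(1+\nu/2))^{2n}$, and hence $n_j^{1/(2j)}\le C$. Proposition 2 gives $q^*(n,C)\le(e(1+\nu/2))^{4n}$. The exponential lower bound follows from the second statement applied to $\max\{C,2\}$, because $q^*(n,C)$ is non-increasing in $C$. ∎

**Remark 12.** The lower bound is a worst-case statement about growth in $n$, and its constants are large. Exponentially long horizons are unavoidable in an exponential lower bound, since $mM$ coefficients always reproduce the benchmark. Our benchmark is periodic. Allowing it to be event-triggered, with inter-event times at least $M$, would preserve the lower bound, but we do not claim the upper bounds in that case. •

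## V. ILLUSTRATIVE EXAMPLES

This section applies the results to three types of actuator.

**Example 1** *(Plants of low order).* The numerical example of [1] has $n=3$ and $m=1$. For every $M$, Proposition 2 shows that six suitably chosen scalar functions give $\gamma_6(M)\le\sqrt6\,\gamma_\infty(M)$. Thus, at period $M$, no number of additional functions improves on the best six by more than a factor $2.45$.

**Example 2** *(Packets of polynomial size).* Let $q\le n^a$ for a fixed $a$. In Theorem 11, take $C=\sqrt n/(c'\log^2n)$ with $c'\ge\max\{c,\sqrt{ac}\}$. Then $n/(cC^2\log^3C)\ge a\log n$. So, for large $n$, the worst-case loss is at least $\sqrt n/(c'\log^2n)$. Passing from $2n$ coefficients to any polynomial number therefore improves the worst-case loss by at most a factor of order $\log^2n$.

The same lower bound covers model-based ETC with a linear gain $F$, for which $\mathbb P(\tau)=F(A+BF)^\tau$ and $q=n$. It also covers a basis of any size if the coefficients are a fixed linear function of $x(t_k)$, as in the feasibility certificate of [1]. The inputs of such a scheme span at most $n$ dimensions.

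**Example 3** *(Nonlinear actuators).* Suppose that the packet contains the $2n$ numbers $\Gamma\chi_k$, and that the actuator computes a trajectory of least norm with these endpoints. The proof of Proposition 2, with $\mathcal Y=\mathcal X$, shows that the benchmark is then approached arbitrarily closely. So the exponential packet size is caused by the linearity of (3) in the coefficients.

Mild nonlinearity does not remove it. Suppose that the map from a packet of $q$ numbers to the input sequence is piecewise affine with $R$ pieces, or polynomial of degree $j$. Its range then spans at most $R(q+1)$ or $(q+1)^j$ dimensions, respectively. For constant loss and $q$ polynomial in $n$, Theorem 11 forces $R$ to be exponential in $n$, or $j$ to be at least of order $n/\log n$, in the worst case.

## VI. CONCLUSION

In this paper, we quantified the cost of a linear input parameterization for discrete-time linear systems with bounded disturbances, relative to periodic transmission of unrestricted sequences. A packet whose size is independent of the horizon can come within any factor $C>1$ of the benchmark. In the worst case, that size is exponential in the order of the plant, for every basis and every triggering rule. Packets of size $2n$ guarantee a loss of at most $\sqrt{2n}$, which is optimal up to logarithms among packets of polynomial size. It remains open to close the $\log^4C$ gap in the exponent, and to extend the upper bounds to aperiodic benchmarks.
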